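# Nonlinear Feedback and Missing Data: A Sharp Threshold on the Size of Hard Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

MissNODAG learns nonlinear cyclic causal graphs from interventional data that are missing not at random (MNAR). Its guarantee assumes infinite data, and its experiments use single-node hard interventions. We determine how large the interventions must be when data are finite.

We study contractive Gaussian models on $K$ nodes with activation $(1-\beta)t+\beta\tanh t$, $0<\beta\le1$, in-degree at most a fixed $d\ge2$, and edge weights of magnitude at least $\delta$. The missingness mechanism is unknown, is shared by all experiments, and reveals each small set of variables with probability bounded below. Assigned values lie in $[-K,K]$, up to an exponentially small tail. In this setting, the graph can be recovered from $\mathrm{poly}(K,1/\delta)$ samples if and only if a hard intervention may target $d$ nodes at once.

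With $d-1$ targets, every adaptive learner needs $e^{\Omega(K)}$ samples when $\delta$ is a suitable inverse polynomial in $K$ (inverse quasi-polynomial if $\beta=1$). The mechanism in this bound is dense and not logistic. However, it has no self-censoring, has no colluders, and is within a factor $1\pm1/K$ of missing completely at random (MCAR). Single-node interventions and observational data suffice if the model is linear, if it is acyclic, or if the data are MCAR and the contraction constant is small.

## 1 Introduction

Causal discovery seeks the directed graph that governs a system of variables. In applications such as gene regulation, the graph contains feedback loops, the relationships are nonlinear, and many measurements are missing. Perturbing several variables together is usually harder than perturbing one, so it matters how many must be perturbed at once.

With complete data, linear cyclic models are well understood. Hyttinen et al. (2012) characterize the experiments that identify them, and Hütter and Rigollet (2020) give near-minimax rates under bounded in-degree. Single-node interventions suffice in both works. Oh et al. (2026) bound the sample cost of recovering the strongly connected components of linear non-Gaussian models. For general cyclic models learned through conditional independence, Mokhtarian et al. (2023) show that some experiment may have to target all but one node of the largest such component. NODAGS-Flow (Sethuraman et al., 2023) instead assumes additive noise and maximizes the likelihood.

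With incomplete data, graphical models describe which laws can be identified (Mohan et al., 2013). Nabi et al. (2020) prove that, under positivity, the full law of a missing data DAG is identified exactly when there is no self-censoring and no colluder. For the related problem of selection in acyclic models, Hou et al. (2026) recover an ancestral graph from single-target interventions. MissNODAG (Sethuraman et al., 2026) combines the condition of Nabi et al. with nonlinear cyclic models. Its authors show that maximizing a population score recovers an interventional Markov equivalence class, and they report accurate recovery from single-node interventions in simulations.

An identified quantity need not be estimable in high dimension (Robins and Ritov, 1997). The closest lower bounds to ours concern mechanisms near MCAR. Ma et al. (2024) introduce this contamination model, and Caramanis et al. (2026) prove bounds exponential in the dimension for mean estimation and regression. These results concern a single environment and allow a variable to censor itself. They do not settle our question, because comparing two experiments can cancel an unknown mechanism.

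**Contributions.** For the structural equations used in the MissNODAG simulations, we prove that in-degree $d\ge2$ requires hard interventions on exactly $d$ nodes for polynomial sample complexity. In particular, single-node interventions admit no polynomial guarantee over the mechanisms with no self-censoring and no colluders, even at in-degree two. The table gives the number of targets per experiment for polynomial sample complexity, under the assumptions of Section 2.

| Target law | Missingness | Targets per experiment |
|---|---|---|
| linear, cyclic | MNAR | one suffices |
| nonlinear, acyclic | MNAR | one suffices |
| nonlinear, cyclic, small contraction constant | MCAR | one suffices |
| nonlinear, cyclic, any contraction constant | MNAR, even if identified | $d$ are necessary and sufficient |

The lower bound comes from the Jacobian determinant in the likelihood. Under nonlinear feedback, this determinant leaves a trace of the intervention in distant variables. A mechanism can read that trace from entries that the learner never sees.

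Section 2 gives the model, Section 3 the results and the construction, and Section 4 the limitations. Proofs are in the appendix.

## 2 Problem Setup

**Structural Causal Model.** Fix a known $\beta\in[0,1]$ and let $\psi(t)=(1-\beta)t+\beta\tanh t$. The variables satisfy
$$X_k=\psi(w_k^\top X)+\epsilon_k,\qquad k=1,\dots,K,\tag{1}$$
where $K\ge4$, the $\epsilon_k$ are independent standard normal variables, and $w_k$ is column $k$ of a matrix $W$. The graph has the edge $l\to k$ when $W_{lk}\neq0$.

For $L,\delta\in(0,1)$, let $\mathcal W$ be the set of matrices with zero diagonal, $\|W\|_{\rm op}\le L$, and at most $d$ nonzero entries per column, each of magnitude at least $\delta$. The equations are then contractive and have a unique solution.

An *experiment* $e=(I,\mu)$ replaces the equations of the targets $I$ by an independent draw $X_I\sim\mu$. It is *admissible* if $\mu(\|x_I\|_\infty>K)\le e^{-K}$, which allows fixed and correlated assignments. It is *standard* if $\mu$ is standard normal. Standard experiments are admissible, and $I=\emptyset$ gives observational data.

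Let $J^I(x)$ be the Jacobian of $x\mapsto\psi(W^\top x)$ with the rows in $I$ set to zero. Put $\Delta_I=\det(\mathbf I-J^I)>0$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By change of variables, $X$ has law
$$\mathbb P_e(dx)=\mu(dx_I)\,\Delta_I(x)\prod_{k\notin I}\varphi\big(x_k-\psi(w_k^\top x)\big)\,dx_k.\tag{2}$$

**Missing Data Model.** A pattern $R\in\{0,1\}^K$ is drawn from an unknown mechanism $\pi(r\mid X)$, which is the same in every experiment. A sample consists of $R$ and the entries $X_k$ with $R_k=1$. The mechanism is *$\kappa$-positive* if
$$\Pr(R_S=1\mid X=x)\ge\kappa\qquad\text{for all $x$ and all $|S|\le2d+1$.}$$
The identifiability condition of MissNODAG is the following.

**Assumption 1.** The mechanism is strictly positive and factorizes along a DAG with no edge $X_k\to R_k$ (self-censoring) and no structure $X_k\to R_l\leftarrow R_k$ (colluder).

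A *learner* repeatedly chooses an admissible experiment, possibly at random and using past data, and receives one sample from it. It then outputs a graph.

Constants $c,C>0$ depend only on $d,\beta,L$ and the positivity parameter ($\kappa$, or $p$ below). They may change from line to line.

## 3 The Intervention-Size Threshold

### 3.1 Main Results

**Theorem 2 (lower bound).** *Fix $d\ge2$, $\beta\in(0,1]$ and $L,p\in(0,1)$. There are $c,C>0$ for which the following holds. Put $\delta_K=K^{-C}$ if $\beta<1$ and $\delta_K=K^{-C\log K}$ if $\beta=1$. For large $K$ and $0<\delta\le\delta_K$, there are $W^0,W^1\in\mathcal W$ whose graphs differ in one edge, and mechanisms $\pi^0,\pi^1$ satisfying Assumption 1, such that:*

1. *$\pi^0$ is MCAR and $|\pi^1(r\mid x)/\pi^0(r)-1|\le1/K$ for all $r,x$;*
2. *both mechanisms satisfy $\Pr(R_S=1\mid X=x)\ge(1-p)^{|S|+2}$ for all $S,x$;*
3. *in every admissible experiment with at most $d-1$ targets, the laws of a sample under $(W^0,\pi^0)$ and $(W^1,\pi^1)$ are within total variation distance $e^{-cK}$.*

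*A learner restricted to such experiments needs at least $e^{cK}/3$ samples to output the correct graph with probability $2/3$ under both models.*

The same pair of models works for all these experiments. The bound applies to every estimator, including exact maximization of a penalized likelihood with any penalty.

**Theorem 3 (upper bounds).** *Fix $d\ge1$, $\beta\in[0,1]$ and $L,\kappa\in(0,1)$. Let $W\in\mathcal W$ and let $\pi$ be $\kappa$-positive. The graph can be recovered with probability at least $1-1/K$ from $C\delta^{-2}\log(K/\delta)$ samples of each standard experiment with:*

*(a) at most $d$ targets;*

*(b) at most one target, if $\beta=0$ or the graph is known to be acyclic;*

*(c) one target, if $\pi$ is MCAR and $L\le1/(400d^2)$.*

Theorem 3 uses neither Assumption 1 nor faithfulness.

**Corollary 4.** *Fix $d\ge2$, $\beta\in(0,1]$ and $L,\kappa\in(0,1)$. Consider recovery with probability $2/3$, uniformly over $\mathcal W$ and the $\kappa$-positive mechanisms, from admissible experiments with at most $s$ targets. This is possible with $\mathrm{poly}(K,1/\delta)$ samples if and only if $s\ge d$. The threshold is unchanged if Assumption 1 is imposed.*

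### 3.2 Comparing Two Experiments

Compare the standard experiments on $I$ and $I\cup\{j\}$. The mechanism cancels from the ratio of their full laws. What remains is a function of $X_j$ and its parents, multiplied by $\Delta_I/\Delta_{I\cup\{j\}}$.

In linear or acyclic models the last factor is constant, so only a few variables need to be observed together. In general it depends on every cycle through $j$. If $I$ contains all parents of $j$ but the weakest, the factor is too close to one to conceal an edge. This explains why $d$ targets suffice.

### 3.3 The Hard Models

From here on, $s=d-1$ and $q=2s+1$.

#### 3.3.1 Target Law

The graph has four layers of structure.

- A *ring* is a directed cycle $v_0\to v_1\to\dots\to v_q\to v_0$. Its nodes $v_1,\dots,v_q$ are *hubs*.
- Each hub $v$ has its own complete binary tree with $N$ leaves. Tree edges point toward the root, and the root points to $v$. Each leaf has two parents: $v$, and a parentless node of its own called a *modulator*.
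- An *arm* is a sequence of $q$ rings, with an edge from $v_q$ of each ring to $v_0$ of the next.
- There are $s$ arms. A node $j$ points to $v_0$ of the first ring of each arm, and $v_q$ of the last ring of each arm points to $j$.

Add one parentless node $u$. The edge $u\to j$ has weight $0$ in $W^0$ and weight $\delta$ in $W^1$. Node $j$ has at most $d$ parents, and every other node has at most two.

Let $V$ be the set of all these nodes. Take $N$ to be the largest power of two with $|V|\le K/2$, so that $N\ge cK$. The remaining nodes are isolated. One of them, $k_0$, is the *carrier*, and the others are *keys*.

Edges into leaves have weight $\omega'=L/(8dK)$. The other edges, apart from $u\to j$, have weight
$$\omega=L/(4d)\ \text{ if }\beta<1,\qquad \omega=\omega'\ \text{ if }\beta=1.$$
For $\delta\le\omega'$, the incoming weights at each node sum to at most $L/4$ and the outgoing weights to at most $L/2$. Hence $W^0,W^1\in\mathcal W$.

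Write $\mathbb P_e^t$ for the law (2) under $W^t$, and put
$$\Lambda=\omega^{-\log K}\ge K^2,\qquad \Gamma=\{x:\ |x_k|\le2K\text{ for every non-modulator }k\in V\}.$$
A *selection* $\mathbf m=(m_v)$ chooses one modulator for each hub $v$. The main step of the proof is that one small reweighting erases the edge $u\to j$ in all small experiments, once the selected modulators are hidden.

**Proposition 5.** *Let $K$ be large and $\delta\le K^{-2}$. For every selection $\mathbf m$ there is a function $T_{\mathbf m}$ of $x_V$, with $|T_{\mathbf m}|\le\Lambda^C\delta$, that has the following property. In every experiment $e$ with at most $s$ targets, the signed measures*
$$T_{\mathbf m}\,\mathbb P_e^1\qquad\text{and}\qquad \mathbf 1_\Gamma\,(\mathbb P_e^0-\mathbb P_e^1)$$
*have the same marginal on the coordinates outside $\mathbf m$.*

The graph uses repetition at two levels, hubs within a ring and rings within an arm. This follows the pattern of Shor's (1995) concatenated code, with interventions in the role of errors.

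#### 3.3.2 Missingness Mechanism

Under $\pi^0$, each entry is deleted independently with probability $p$. In addition, all entries in $V$ are deleted together with probability $p$.

If $r_V\ne0$ and every hub has a missing modulator, let $\sigma(r_V)$ select the first missing modulator of each hub. Otherwise $\sigma(r_V)$ is undefined. Set
$$H_{\mathbf m}(r_V)=\mathbf 1\{\sigma(r_V)=\mathbf m\}-\alpha_{\mathbf m}\mathbf 1\{r_V=0\},\qquad \alpha_{\mathbf m}=\frac{\pi^0(\sigma(R_V)=\mathbf m)}{\pi^0(R_V=0)}.$$
Each $H_{\mathbf m}$ has mean zero under $\pi^0$, and $\sum_{\mathbf m}\alpha_{\mathbf m}\le1/p$.

The mechanism $\pi^0(1+\sum_{\mathbf m}T_{\mathbf m}H_{\mathbf m})$ would hide the edge. As in Ma et al. (2024), it moves the discrepancy to an uninformative pattern. However, it lets variables censor themselves.

We remove the self-censoring with a one-time pad (Shannon, 1949) made from the keys. Choose $1$-periodic functions $e_{\mathbf m}$ that are bounded by $\sqrt2$, have mean zero, and are orthonormal on $[0,1]$. Cosines of distinct frequencies will do. Put
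$$\xi_{\mathbf m}(x)=e_{\mathbf m}\Big(\sum_{k\text{ key}}\Phi(x_k)\Big),\qquad \chi=r_{k_0}-(1-p)\neq0,$$
and define
$$\pi^1(r\mid x)=\pi^0(r)\Big[1+\frac{\chi}{\sqrt\delta}\sum_{\mathbf m}\xi_{\mathbf m}T_{\mathbf m}\Big]\Big[1+\frac{\sqrt\delta}{\chi}\sum_{\mathbf m}\xi_{\mathbf m}H_{\mathbf m}\Big].\tag{3}$$
The first bracket encodes information about $X_V$ in $R_{k_0}$, and the second decodes it into $R_V$. One missing key that is not a target hides this exchange from the learner.

## 4 Discussion

For sparse nonlinear cyclic models under a general unknown mechanism, the in-degree is exactly the size of hard intervention needed for polynomial sample complexity. Excluding self-censoring and colluders identifies the full law but does not lower this threshold.

The results have three limitations. First, mechanism (3) has indicators with order $K$ parents and lies outside the linear-logistic family that MissNODAG fits. We also make no claim that the hard models are faithful. Theorem 2 therefore limits what follows from the graphical condition and positivity, and does not contradict the population theorem of Sethuraman et al. (2026). Second, the hard graph has weak edges and hubs of large out-degree. Third, the upper bounds assume a known activation and known noise variances, and their constants are not optimized.

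Questions for future work include: (1) whether sparse or logistic mechanisms lower the threshold; (2) whether the lower bound persists under bounded out-degree; and (3) how far the $O(K^d)$ experiments in Theorem 3(a) can be reduced.

# Appendix

Appendix A collects the notation of the construction. Appendix B proves the lower bound (B.1–B.4), the upper bounds (B.5–B.6) and the corollary (B.7).

## A Glossary

| Symbol | Definition |
|---|---|
| $s=d-1$ | number of arms, and the allowed number of targets |
| $q=2s+1$ | hubs per ring, and rings per arm |
| $\omega',\ \omega$ | weights of edges into leaves, and of the other shared edges |
| $\Lambda$ | $\omega^{-\log K}$, which is $K^{O(1)}$ if $\beta<1$ and $K^{O(\log K)}$ if $\beta=1$ |
| $\Gamma$ | event that the non-modulators in $V$ are at most $2K$ in magnitude |
| $\Delta_I^t$ | Jacobian determinant under $W^t$ with targets $I$ |

## B Theory

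### B.1 The Determinant Under Intervention

The *gain* of a directed cycle is the product of the entries of $J^I(x)$ along it. For a hub $v$, let $a_v^I$ be one minus the sum of the gains of the $N$ cycles through its tree. Then $a_v^I\in[1/2,1]$, because the gains are nonnegative and sum to at most $N\omega'$.

For a ring $B$, let $g_B^I$ be its gain and let $A_B^I=\prod_{v\text{ hub of }B}a_v^I$. These quantities are the same in both models. Put $\eta_t=\omega\,\psi'((w_j^t)^\top x)$.

**Lemma B.1.**
$$\Delta_I^t=\prod_B(A_B^I-g_B^I)-\mathbf 1\{j\notin I\}\,\eta_t\sum_{\text{arms }\mathcal A}\ \prod_{B\in\mathcal A}g_B^I\prod_{B\notin\mathcal A}(A_B^I-g_B^I).$$

*Proof.* By the Leibniz formula, $\det(\mathbf I-J^I)$ is a sum over families of vertex-disjoint cycles, in which each cycle contributes minus its gain as a factor.

A cycle that avoids $j$ is a ring or a tree cycle. At a ring $B$, a family of such cycles uses either the ring itself or at most one tree cycle per hub. This gives the factor $A_B^I-g_B^I$.

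A cycle through $j$ visits every ring node of one arm, so it excludes all other cycles in that arm. It enters each of these nodes by an edge of weight $\omega$, as the ring does. Its gain is therefore $\mathbf 1\{j\notin I\}\eta_t\prod_{B\in\mathcal A}g_B^I$. ∎

### B.2 Low-Degree Polynomials

Let $z=(z_B)$ range over the Boolean cube indexed by the rings. Let $f(z)$ be the number of arms on which $z$ is identically one. Functions on the cube carry the Euclidean norm.

**Lemma B.2.** *For $0<\eta\le1$ and any function $y$ on the cube, there is a function $\tau$, depending continuously on $(\eta,y)$, such that $\|\tau\|\le C\|y\|/\eta$ and*
$$\sum_z\tau Q=0\quad\text{if }\deg Q\le s-1,\qquad \sum_z\tau\,(1+\eta f)P=\sum_z yP\quad\text{if }\deg P\le s.$$

*Proof.* For such polynomials $P,Q$, let $G=(1+\eta f)P+Q$. By Möbius inversion, a polynomial of degree at most $k$ is determined by its values on a Hamming ball of radius $k$.

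On the ball of radius $s$ about zero we have $f=0$, since $q>s$. Hence $\|P+Q\|\le C\|G\|$.

On the ball of radius $s-1$ about the all-ones point we have $f\ge1$, since there are $s$ arms. The identity $\eta fQ=(1+\eta f)(P+Q)-G$ then gives $\|Q\|\le C\|G\|/\eta$.

Thus the linear map $(P,Q)\mapsto G$ has smallest singular value at least $\eta/C$. Its adjoint is onto. Take $\tau$ to be the minimum-norm preimage, under the adjoint, of the functional $(P,Q)\mapsto\sum_zyP$. ∎

### B.3 Proof of Proposition 5

Fix $\mathbf m$ and set $T_{\mathbf m}=0$ off $\Gamma$. The set $\Gamma$ does not restrict the modulators. Assume $x\in\Gamma$ from now on.

At every non-leaf node $k\in V$ we have $\psi'(w_k^\top x)\ge c$. For $\beta<1$ this holds because $\psi'\ge1-\beta$. For $\beta=1$ it holds because $|w_k^\top x|\le 2Kd\omega'\le1/4$.

**Step 1: one hub.** Let $m=m_v$ and let $l$ be its leaf. Write $\langle\cdot\rangle_v$ for the average over $x_m$ with density proportional to
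$$\varphi(x_m)\,\varphi\big(x_l-\psi(\omega'(x_v+x_m))\big).\tag{4}$$
The logarithmic derivative of the second factor is at most $1+|x_m|/2$ in magnitude. So the normalized density is at least $c$ on $[-1,1]$.

As a function of $x_m$,
$$a_v^\emptyset=\text{const}-\gamma_v\,\psi'(\omega'(x_v+x_m)),\qquad \gamma_v\ge\omega'(c\omega)^{1+\log_2N}\ge\Lambda^{-C}.$$
For $|x_m|\le1$, the argument of $\psi'$ lies in $[-1/4,1/4]$, where $\psi'''\le-\beta$. So $a_v^\emptyset$ has second derivative at least $\beta\gamma_v\omega'^2$ on $[-1,1]$.

Integrating its second differences of step $1/2$ shows that its $L^1[-1,1]$ distance from any constant is at least $\beta\gamma_v\omega'^2/16$. Its variance under (4) is therefore at least $\Lambda^{-C}$. Define
$$\zeta_v=1-\frac{\langle a_v^\emptyset\rangle_v\,\big(a_v^\emptyset-\langle a_v^\emptyset\rangle_v\big)}{\operatorname{Var}_v(a_v^\emptyset)}.$$
Then
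$$\langle\zeta_v\rangle_v=1,\qquad\langle\zeta_va_v^\emptyset\rangle_v=0,\qquad|\zeta_v|\le\Lambda^C.\tag{5}$$
The functions $\zeta_v$ and $a_v^I$ and the density (4) involve no modulator of another hub. The ring gains and $\eta_t$ involve no modulator at all.

**Step 2: one ring.** Let $\operatorname{Maj}$ be the multilinear polynomial that equals the majority function on $\{0,1\}^q$. If $s+1$ of its arguments equal the same bit, it equals that bit for all real values of the other arguments. Put
$$Z_B=\operatorname{Maj}(\zeta_v:\ v\text{ hub of }B).$$

Fix $I$ with $|I|\le s$. Call a hub *touched* if $I$ contains it, a node of its tree, or one of its modulators. Call a ring touched if it has a touched hub or $I$ contains its node $v_0$. Let $\langle\cdot\rangle_I$ be the product of the averages $\langle\cdot\rangle_v$ over all untouched hubs.

Every ring has at least $s+1$ untouched hubs, and $a_v^I=a_v^\emptyset$ at each of them. By (5), averaging $Z_B$ sets their arguments to one, while averaging $Z_BA_B^I$ sets them to zero. Hence
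$$\langle Z_B\rangle_I=1,\qquad\langle Z_BA_B^I\rangle_I=0.\tag{6}$$

**Step 3: all rings.** Define
$$Z^z=\prod_{z_B=1}Z_B\prod_{z_B=0}(1-Z_B),\qquad \nu_I(z)=\prod_{z_B=1}(-g_B^I)\prod_{z_B=0}\langle A_B^I\rangle_I.$$
Note that $\sum_zZ^z=1$.

By (6), averaging against $Z_B$ sends $A_B^I-g_B^I$ to $-g_B^I$ and preserves $g_B^I$. Averaging against $1-Z_B$ sends these two quantities to $\langle A_B^I\rangle_I$ and $0$. Since $q$ is odd, Lemma B.1 gives
$$\langle Z^z\Delta_I^t\rangle_I=\nu_I(z)\big(1+\mathbf 1\{j\notin I\}\,\eta_tf(z)\big).\tag{7}$$

The function $\nu_\emptyset$ does not depend on $x_{\mathbf m}$, and $\Lambda^{-C}\le|\nu_\emptyset(z)|\le1$. In the ratio $P_I=\nu_I/\nu_\emptyset$, the factors of untouched rings cancel. So, as a polynomial in $z$,
$$\deg P_I\le|I\setminus\{j\}|.\tag{8}$$

**Step 4: the reweighting.** Put
$$\rho=\frac{\varphi(x_j-\psi((w_j^0)^\top x))}{\varphi(x_j-\psi((w_j^1)^\top x))},\qquad y=\nu_\emptyset\,\big[\rho\,(1+\eta_0f)-(1+\eta_1f)\big].$$
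On $\Gamma$ we have $|\log\rho|\le6K^2\delta$, $|\eta_0-\eta_1|\le2K\delta$ and $\eta_1\ge c\omega$. In particular $\|y\|\le CK^2\delta$.

Take $\tau$ from Lemma B.2 with $\eta=\eta_1$. It depends on neither $I$ nor $x_{\mathbf m}$. Define
$$T_{\mathbf m}=\sum_z\frac{\tau(z)}{\nu_\emptyset(z)}\,Z^z.$$
Then $|T_{\mathbf m}|\le\Lambda^C\delta$, and by (7),
$$\langle T_{\mathbf m}\Delta_I^1\rangle_I=\sum_z\tau\,\big(1+\mathbf 1\{j\notin I\}\eta_1f\big)P_I.$$

If $j\in I$, then $\deg P_I\le s-1$ by (8), and the sum vanishes. In this case $\mathbb P_e^0=\mathbb P_e^1$ as well.

If $j\notin I$, then $\deg P_I\le s$, and the sum equals $\sum_zyP_I$. Summing (7) over $z$ shows that
$$\langle T_{\mathbf m}\Delta_I^1\rangle_I=\rho\,\langle\Delta_I^0\rangle_I-\langle\Delta_I^1\rangle_I.$$

In (2), the selected modulators of untouched hubs appear only in the determinant and in the factors (4). Apart from the determinant, the two models differ only in the factor for $j$, whose ratio is $\rho$. So in both cases, the two signed measures of the proposition agree once these modulators are integrated out. They still agree after the remaining coordinates of $\mathbf m$ are integrated out. ∎

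### B.4 Proof of Theorem 2

**Size of the perturbation.** There are $N^{sq^2}\le\Lambda^C$ selections. By Proposition 5, each bracket in (3) is within $\Lambda^C\sqrt\delta$ of one. Choose the exponent in $\delta_K$ so that this is at most $1/(3K)$ and $\delta_K\le K^{-2}$. This gives item 1 and strict positivity. Item 2 follows for $K\ge1/p$, because $\pi^0(R_S=1)\ge(1-p)^{|S|+1}$.

**Assumption 1.** Under $\pi^0$, the vector $R_V$, the indicator $R_{k_0}$ and the key indicators are independent. Both $\chi$ and the $H_{\mathbf m}$ have mean zero. So (3) is a product of three probability kernels:

- the law of the key indicators, which have no parents;
- $\pi^0(r_{k_0})$ times the first bracket, a law for $R_{k_0}$ given $X_V$ and the key values;
- $\pi^0(r_V)$ times the second bracket, a law for $R_V$ given $R_{k_0}$ and the key values.

Factor the last kernel by the chain rule in any order. No indicator has its own variable as a parent. The indicator $R_{k_0}$ has no indicator parents. For an indicator in $V$, the variable parents are keys and the indicator parents belong to $V\cup\{k_0\}$. Hence there is no colluder. The MCAR mechanism $\pi^0$ satisfies the assumption trivially.

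**Rare events.** In both models,
$$\|X\|_\infty\le\tfrac14\|X\|_\infty+\max(\|\epsilon\|_\infty,\|X_I\|_\infty).$$
Admissibility therefore gives $\mathbb P_e^0(\Gamma^c)+\mathbb P_e^1(\Gamma^c)\le4e^{-K}$.

Call $r$ *good* if at least $s+1$ keys are missing and either $\sigma(r_V)$ is defined or $r_V=0$. There are at least $K/2-1$ keys, and each of the $sq^2$ hubs has $N\ge cK$ modulators. So the other patterns have probability at most $e^{-cK}$ under $\pi^0$, and at most twice that under $\pi^1$.

**Good patterns.** Fix a good $r$ and an admissible experiment with $|I|\le s$. Some missing key $k$ is not a target. Under $\mathbb P_e^1$, the variable $\Phi(X_k)$ is uniform and independent of all other coordinates. By orthonormality, integrating it out turns $\pi^1(r\mid x)\,\mathbb P_e^1(dx)$ into the corresponding marginal of
$$\pi^0(r)\Big(1+\sum_{\mathbf m}H_{\mathbf m}(r_V)\,T_{\mathbf m}\Big)\mathbb P_e^1.$$
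We compare its marginal on the observed coordinates with that of $\pi^0(r)\mathbb P_e^0$.

If $\sigma(r_V)=\mathbf m$, the coordinates in $\mathbf m$ are missing. By Proposition 5, the difference is the marginal of $\pi^0(r)\mathbf 1_{\Gamma^c}(\mathbb P_e^1-\mathbb P_e^0)$. Its total variation norm is at most $4e^{-K}\pi^0(r)$.

If $r_V=0$, all observed coordinates lie outside $V$, where $\mathbb P_e^0$ and $\mathbb P_e^1$ have the same marginal. By Proposition 5, each $T_{\mathbf m}\mathbb P_e^1$ then has the same marginal as $\mathbf 1_{\Gamma^c}(\mathbb P_e^1-\mathbb P_e^0)$. Since $\sum\alpha_{\mathbf m}\le1/p$, the difference has norm at most $4e^{-K}\pi^0(r)/p$.

Summing over $r$ and decreasing $c$ proves item 3.

**Adaptive learners.** Run the learner on both models with the same internal randomness. While the two histories agree, it chooses the same experiment, and the next samples can be coupled to differ with probability at most $e^{-cK}$. After $n$ samples, the outputs differ with probability at most $ne^{-cK}$. Success with probability $2/3$ under both models forces this probability to be at least $1/3$. ∎

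### B.5 Density Ratios

Write $p_I$ for the density in the standard experiment on $I$. Fix a node $j$. For $\theta\in\mathbb R^K$ with $\theta_j=0$, put
$$\ell_\theta(x)=\exp\big(x_j\psi(\theta^\top x)-\tfrac12\psi(\theta^\top x)^2\big),\qquad C_0=(1-L)^{-2}.$$

**Lemma B.3.** *If $j\notin I$, then $p_I/p_{I\cup\{j\}}=\ell_{w_j}h_I$, where $|\log h_I|\le C_0\|(w_j)_{I^c}\|_2$. If $\beta=0$ or the graph is acyclic, $h_I$ is constant.*

*Proof.* By (2), $h_I=\Delta_I/\Delta_{I\cup\{j\}}$. Both determinants are constant in the two special cases.

In general, let $O=(I\cup\{j\})^c$ and $J=J^\emptyset$, so that $\|J\|_{\rm op}\le L$. The Schur complement formula gives
$$h_I=1-J_{jO}(\mathbf I-J_{OO})^{-1}J_{Oj}.$$
Hence $|h_I-1|\le\|(w_j)_{I^c}\|_2/(1-L)$. Also $1/h_I=[(\mathbf I-J^I)^{-1}]_{jj}\le1/(1-L)$. Now use $|\log h|\le|h-1|/\min(1,h)$. ∎

**Lemma B.4.** *For every $M>0$ there is $c_M>0$, independent of $K$, such that in every standard experiment and for all $|S|\le2d+1$, the density of $X_S$ is at least $c_M$ on $[-M,M]^S$.*

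*Proof.* A standard experiment is model (1) with some columns of $W$ set to zero. Condition on $\epsilon_{S^c}$. Given $y\in\mathbb R^S$, set $x_S=y$ and solve the equations outside $S$. Let $E(y)$ be the resulting vector of residuals on $S$.

By contraction, $E$ is smooth and $C$-Lipschitz jointly in $(y,\epsilon_{S^c})$. It inverts the $(1-L)^{-1}$-Lipschitz map $\epsilon_S\mapsto X_S$. So the conditional density of $X_S$ at $y$ is at least
$$(1-L)^{|S|}\prod_{k\in S}\varphi(E_k(y)).$$

Each $E_k(0)$ is an odd $C$-Lipschitz function of $\epsilon_{S^c}$. It has mean zero, and variance at most $C^2$ by the Gaussian Poincaré inequality. Thus $\|E(0)\|\le C$ with probability at least $1/2$. On that event, $E$ is bounded on the cube by a constant independent of $K$. ∎

### B.6 Proof of Theorem 3

**Parts (a) and (b): the estimator.** Fix $j$. A *candidate* is a vector $\theta$ with $\theta_j=0$, $\|\theta\|_2\le1$, and at most $d$ nonzero entries, each of magnitude at least $\delta$.

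In part (a), let $I(\theta)$ be the support of $\theta$, with one entry of smallest magnitude removed if the support has size $d$. Put $b(\theta)=C_0\|\theta_{I(\theta)^c}\|_2$. In part (b), let $I(\theta)=\emptyset$ and $b(\theta)=0$. In each part, the experiments on $I(\theta)$ and $I(\theta)\cup\{j\}$ are available.

Choose an integer $M$ with
$$\psi'(4d)\,(M-4d)>C_0(2d+2)+2.\tag{9}$$
A *box* for $\theta$ is a pair $(S,U)$, where $S\supseteq\operatorname{supp}\theta\cup\{j\}$, $|S|\le2d+1$, and $U\subseteq[-M-1,M+1]^S$ is a unit cube with integer corners. Define
$$D(\theta,S,U)=\log\frac{\mathbb E_{I(\theta)}\,\mathbf 1\{R_S=1,X_S\in U\}}{\mathbb E_{I(\theta)\cup\{j\}}\big[\mathbf 1\{R_S=1,X_S\in U\}\,\ell_\theta(X)\big]}.$$

Both integrands are observable and bounded. Both expectations are at least $c$, by Lemma B.4 and $\kappa$-positivity. For fixed targets and box, the second integrand is $C$-Lipschitz in $\theta$.

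Apply Hoeffding's inequality over the $K^{O(d)}$ choices of node, targets and box, and over a grid of mesh $c\delta$ for $\theta$. With probability at least $1-1/K$, the empirical versions satisfy $|\hat D-D|\le\delta$ uniformly.

Accept $\theta$ if the maximum and minimum of $\hat D$ over its boxes differ by at most $2b(\theta)+2\delta$. Output the support of any accepted candidate as the parent set of $j$.

**Correctness.** The mechanism is shared by the two experiments. By Lemma B.3, $e^{D}$ is therefore a weighted average of $\ell_{w_j}h_{I(\theta)}/\ell_\theta$ over points with $x_S\in U$. In particular, $w_j$ is accepted.

Now let $\theta$ have the wrong support, and put $\gamma=\|\theta-w_j\|_\infty\ge\delta$. If $\theta$ has $d$ nonzero entries, one of them lies outside $\operatorname{supp}w_j$, so the smallest has magnitude at most $\gamma$. Thus $b(\theta)\le C_0\gamma$ in all cases. In part (a) it also follows that $\|(w_j)_{I(\theta)^c}\|_2\le(2d+1)\gamma$. So in both parts, $\log h_{I(\theta)}$ varies by at most $2C_0(2d+1)\gamma$.

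Take $S=\operatorname{supp}\theta\cup\operatorname{supp}w_j\cup\{j\}$, and let coordinate $k$ attain $\gamma$. Restrict $x_k$ to $\pm[2d,2d+1]$, with the sign of $(w_j-\theta)_k$. Restrict the other coordinates of $S\setminus\{j\}$ to $[0,1]$.

Then $(w_j-\theta)^\top x\ge\gamma$, and both $|w_j^\top x|$ and $|\theta^\top x|$ are at most $4d$. Writing $F=\psi(w_j^\top x)$ and $F'=\psi(\theta^\top x)$, we get
$$F-F'\ge\psi'(4d)\gamma,\qquad \log(\ell_{w_j}/\ell_\theta)=(F-F')\Big(x_j-\frac{F+F'}2\Big).$$
The two boxes with $x_j\in\pm[M,M+1]$ therefore have values of $\hat D$ that differ by at least
$$2\psi'(4d)(M-4d)\gamma-2C_0(2d+1)\gamma-2\delta.$$
By (9), this exceeds $2C_0\gamma+2\delta$, so $\theta$ is rejected.

**Part (c).** For $k\ne j$, let $m_{kj}(W)=\mathbb E_{\{k\}}[X_kX_j]$. Take $W,W'\in\mathcal W$ and put $\gamma=\max_{k,j}|W_{kj}-W'_{kj}|$. Drive the experiment on $\{k\}$ in both models by the same noise, with $X_k=\epsilon_k$. Let $G_l=w_l^\top X$, and let $\|\cdot\|$ be the $L^4$ norm.

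Each column has $\ell_1$ norm at most $dL\le1/2$. Hence $\|X_l\|\le4$ and $\|X_l-\epsilon_l\|\le\|G_l\|\le4dL$. Also $\|X_l-X'_l\|\le\|G_l-G'_l\|$, and
$$\max_l\|G_l-G'_l\|\le8d\gamma+\tfrac12\max_l\|G_l-G'_l\|.$$
So these differences are at most $16d\gamma$. Next,
$$m_{kj}(W)=W_{kj}+\mathbb E\big[\epsilon_k\{w_j^\top(X-\epsilon)+\psi(G_j)-G_j\}\big].$$
Use $|\psi'(t)-1|\le|t|$ and Hölder's inequality. Between the two models, the expression in braces changes in $L^2$ norm by at most
$$(2d\gamma)(4dL)+(dL)(16d\gamma)+(8dL)(16d\gamma)=152\,d^2L\gamma\le\gamma/2.$$
Therefore $\max_{k,j}|m_{kj}(W)-m_{kj}(W')|\ge\gamma/2$.

Each $X_l$ is an odd $C$-Lipschitz function of Gaussian noise, so it is sub-Gaussian. Under MCAR, the samples with $R_k=R_j=1$ form an i.i.d. subsample, of expected proportion at least $\kappa$. By Bernstein's inequality, every $m_{kj}$ is estimated within $\delta/5$ with probability at least $1-1/K$.

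Output the graph of any $W'\in\mathcal W$ whose moments are within $\delta/5$ of the estimates. Then $\gamma\le4\delta/5<\delta$, so $W'$ and $W$ have the same graph. ∎

### B.7 Proof of Corollary 4

If $d$ targets are allowed, Theorem 3(a) uses $O(K^d\delta^{-2}\log(K/\delta))$ samples in total.

Otherwise, choose $p$ with $(1-p)^{2d+3}\ge\kappa$ and apply Theorem 2 with $\delta=\delta_K$. Both mechanisms are $\kappa$-positive and satisfy Assumption 1. Any polynomial in $K$ and $1/\delta_K$ is $\exp(O(\log^2K))$, which is less than $e^{cK}/3$ for large $K$. ∎
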